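# Approximate minimum-norm solutions with a Lipschitz retraction in place of the projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-norm algorithms for strict pseudo-contractions and maximal monotone operators on a closed convex set $C$ usually shrink the iterate and return to $C$ by a projection or a resolvent. We ask what is possible when the return map is an arbitrary $L$-Lipschitz retraction, $L>1$. In a Hilbert space, if solutions exist and the forward–backward step leaves $C$ invariant, a parallel algorithm converges strongly to a solution whose norm is at most $L$ times the minimum. When $C$ is known only through values of the retraction, $L$ is a sharp threshold. A point of $C$ whose norm is within a factor $\rho>L$ of the minimum can be found with a number of calls independent of the dimension. For fixed $1<\rho\le L$, the optimal worst-case number of calls of a randomized method in $\mathbb R^d$ is $(L/\rho)^d\exp(o(d))$.

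*Keywords:* Lipschitz retraction, strict pseudo-contraction, maximal monotone operator, minimum norm, oracle complexity.

*2020 MSC:* 47H09, 47J25, 65J15, 68Q25.

## 1. Introduction

### 1.1. Problem statement

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S:C\to C$ be a strict pseudo-contraction, $A:C\to H$ inverse strongly monotone, and $B$ maximal monotone. We seek a point of small norm in

$$\Omega=F(S)\cap(A+B)^{-1}0,$$

which is assumed nonempty. If $0\notin C$, a step toward the origin may leave the domain of $S$ and $A$, and some mapping must bring the iterate back. This article studies how the quality of that mapping limits the quality of the solution.

### 1.2. Existing results

In the first two schemes, $T:C\to C$ is nonexpansive and has fixed points.

**Iteration 1.** (Viscosity iteration [9, 14]) For a contraction $f:C\to C$,

$$u_{n+1}=\xi_nf(u_n)+(1-\xi_n)Tu_n. \tag{1.1}$$

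For $f\equiv x\in C$ and suitable parameters, the limit is $P_{F(T)}x$. The anchor $x$ must lie in $C$, as it must in the scheme of Takahashi, Takahashi and Toyoda [12].

**Iteration 2.** (Yao and Xu [16])

$$u_{n+1}=P_C\big((1-\xi_n)Tu_n\big). \tag{1.2}$$

This scheme reaches the minimum-norm fixed point at the cost of one projection per step. He and Zhu [6] replace the projection by a search for a boundary point of $C$.

**Iteration 3.** (Zhu, Yao and Hamdi [17])

$$u_{n+1}=\sigma_nu_n+\varsigma_nSu_n+\delta_nJ^B_{\mu_n}\big((1-\xi_n)u_n-\mu_nAu_n\big). \tag{1.3}$$

This scheme was designed to reach $P_\Omega0$ without a projection. It assumes $\operatorname{dom}B\subset C$, so the resolvent performs the return to $C$.

### 1.3. Minimization problem

**Remark 1.1.** Suppose that we want a minimum-norm fixed point of $S$ and use (1.3) with $A=0$. We must supply an operator $B$ with $F(S)\subset B^{-1}0$ and $\operatorname{dom}B\subset C$. If one $B$ is to serve every $S$, including the identity, then $J=J^B_\mu$ is a firmly nonexpansive retraction onto $C$. Hence $\langle x-Jx,z-Jx\rangle\le0$ for all $z\in C$, which means $J=P_C$. In this case (1.3) still contains the projection.

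Other retractions can be much cheaper than $P_C$. Examples are the elimination of basic variables from linear constraints and the clipping of coefficients in a non-orthogonal basis. Such maps are Lipschitz, but in general they are expansive. This suggests the following question.

*If the return to $C$ is made by an $L$-Lipschitz retraction $R$, how close to the minimum norm can one get, and with how many calls of $R$?*

**Example 1.2.** One call gives $\|R0\|\le(L+1)\operatorname{dist}(0,C)$. Equality holds for $C=[1,\infty)\subset\mathbb R$ and $Rx=\max\{x,1+L(1-x)\}$. If $R$ is affine, the factor improves to $L$ by Kato's identity $\|I-P\|=\|P\|$ for nontrivial linear idempotents [8]. Xu and Zikatanov [15] used this identity to sharpen the Petrov–Galerkin estimate, and Stern [11] gave a Banach space version. These results concern linear projections.

We answer the question for every $L>1$.

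* If the forward–backward step maps $C$ into itself, a parallel algorithm converges strongly to some $q\in\Omega$ with $\|q\|\le L\operatorname{dist}(0,\Omega)$ (Theorem 3.2).
* For finding a point of $C$, every factor $\rho>L$ needs only a dimension-free number of calls. For fixed $1<\rho\le L$ and large $d$, the randomized complexity in $\mathbb R^d$ lies between $(L/\rho)^{d-2}$ and $(L/\rho)^d\exp(O(d^{3/4}))$ (Theorem 4.3).
* The last two bounds also hold for approximate projections with factor $L$ (Corollary 4.4). They hold for $\Omega$ as well, if only calls of $R$ are counted and limits of (1.1) with anchors in $C$ are free (Corollary 4.5).

The main work is the upper bound with the exact base $L/\rho$.

Halpern iterations for expansive Lipschitz maps were studied recently by Diakonikolas [4] and by Bravo, Cominetti and Lee [2]. Exponential lower bounds for such maps go back to Hirsch, Papadimitriou and Vavasis [7]. Those works concern the residual $\|x-Rx\|$, which for a retraction vanishes after one call. To our knowledge, the cost of finding a fixed point of small norm in this setting has not been studied.

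## 2. Preliminaries

### 2.1. Notations

Throughout, $L>1$. We write $F(T)$ for the fixed point set of $T$, $P_C$ for the metric projection, and $J^B_\mu=(I+\mu B)^{-1}$.

• $S$ is a *$\kappa$-strict pseudo-contraction*, $0\le\kappa<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C).$$

• $A$ is *$\alpha$-inverse strongly monotone*, $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

• A *retraction* onto $C$ is a map $R:H\to C$ that fixes every point of $C$.

• A *method with $n$ calls* evaluates $R$ at no more than $n$ points and then outputs a point. Each query, and the output, is a measurable function of the previous answers and a random seed.

• $\mathcal N_d(L,\rho)$ is the least $n$ for which some method with $n$ calls has the following property. For every nonempty closed convex $C\subset\mathbb R^d$ and every $L$-Lipschitz retraction onto $C$, the output $y$ satisfies

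$$y\in C,\qquad\|y\|\le\rho\operatorname{dist}(0,C) \tag{2.1}$$

with probability at least $1/2$.

• A *$\Lambda$-selector* for $C\subset\mathbb R^d$ is a measurable randomized rule $Q$ that assigns a point $Qa\in C$ to each $a\in\mathbb R^d$, with

$$\|Qa-a\|\le(L+1)\operatorname{dist}(a,C)\quad\text{always},\qquad \mathbb E\|Qa-a\|^2\le\Lambda^2\operatorname{dist}(a,C)^2 .$$

Each call of $Q$ uses fresh randomness.

### 2.2. Lemmas

The first lemma is a nonlinear counterpart of Kato's identity.

**Lemma 2.1.** *Let $R$ be an $L$-Lipschitz retraction of $H$ onto $C$. For each $a\in H$, the equation*

$$y=R\big(a+L^{-2}(y-a)\big) \tag{2.2}$$

*has a unique solution $\widehat Ra$. The map $\widehat R$ is a retraction onto $C$, and $I-\widehat R$ is $L$-Lipschitz. In particular,*

$$\|\widehat Ra-a\|\le L\operatorname{dist}(a,C). \tag{2.3}$$

*The Picard iterates for (2.2), started at $y_0=a$, satisfy*

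$$y_n\in C,\qquad\|y_n-a\|\le(L+L^{1-n})\operatorname{dist}(a,C)\qquad(n\ge1). \tag{2.4}$$

*Proof.* The right side of (2.2) is a $1/L$-contraction in $y$ with values in $C$. If $a\in C$, then $y=a$ is the solution. Thus $\widehat R$ is a retraction onto $C$.

For $a,a'\in H$, put $b=a-a'$ and $z=(\widehat Ra-a)-(\widehat Ra'-a')$. By (2.2),

$$0\le L^2\|b+L^{-2}z\|^2-\|b+z\|^2=(L^2-1)\big(\|b\|^2-L^{-2}\|z\|^2\big).$$

Hence $\|z\|\le L\|b\|$. Taking $a'\in C$ gives (2.3). Finally, $\|y_n-\widehat Ra\|\le L^{-n}\|a-\widehat Ra\|$ gives (2.4). □

**Lemma 2.2** ([14]). *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $f:C\to C$ be a contraction. Suppose that $\{\xi_n\}\subset(0,1)$ satisfies $\xi_n\to0$, $\sum\xi_n=\infty$ and $\sum|\xi_{n+1}-\xi_n|<\infty$. Then, for every $u_0\in C$, (1.1) converges strongly to the unique point $q$ with $q=P_{F(T)}f(q)$.*

Below, $W_2$ is the quadratic Wasserstein distance.

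**Lemma 2.3.** *Let $g_1,\dots,g_N$ be independent random vectors with the Gaussian law $\gamma$ of mean zero and covariance $\tau^2I$ on a Euclidean space.*

(i) *For every random index $j\in\{1,\dots,N\}$, the law $\pi$ of $g_j$ satisfies $W_2(\pi,\gamma)\le\tau\sqrt{2\log N}$.*

(ii) *For every unit vector $\omega$, $\ \mathbb E\max_i\langle g_i,\omega\rangle=\tau\big(\sqrt{2\log N}+O(1)\big)$, with an absolute implied constant.*

*Proof.* The union bound gives $\pi\le N\gamma$, so the relative entropy $\operatorname{Ent}(\pi\mid\gamma)$ is at most $\log N$. Talagrand's inequality [13] states that $W_2(\pi,\gamma)^2\le2\tau^2\operatorname{Ent}(\pi\mid\gamma)$, and (i) follows. Part (ii) is classical [3, Section 28.6]. □

## 3. Algorithm and Convergence

Let $S:C\to C$ be a $\kappa$-strict pseudo-contraction, let $A:C\to H$ be $\alpha$-inverse strongly monotone, and let $B$ be maximal monotone. Fix $\mu\in(0,2\alpha)$ and assume

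$$\Omega\neq\emptyset,\qquad J_\mu^B(I-\mu A)C\subset C. \tag{3.1}$$

The inclusion holds when $\operatorname{dom}B\subset C$. It also holds when $A=B=0$, which is the fixed point problem of Remark 1.1. Let $R$ be an $L$-Lipschitz retraction onto $C$.

**Algorithm 3.1.** *Choose $u_0\in C$ and set*

$$u_{n+1}=\xi_nR(L^{-2}u_n)+(1-\xi_n)\big[\sigma u_n+\varsigma Su_n+\delta J^B_\mu(u_n-\mu Au_n)\big],\qquad n\ge0. \tag{3.2}$$

**Theorem 3.2.** *Assume (3.1) and the following conditions:*

(i) *$\sigma,\varsigma,\delta>0$, $\ \sigma+\varsigma+\delta=1$ and $\sigma\ge\kappa(\sigma+\varsigma)$;*

(ii) *$\xi_n\in(0,1)$, $\ \xi_n\to0$, $\ \sum\xi_n=\infty$ and $\sum|\xi_{n+1}-\xi_n|<\infty$.*

*Then the sequence (3.2) stays in $C$ and converges strongly to a point $q\in\Omega$ with*

$$\|q\|\le L\operatorname{dist}(0,\Omega).$$

*Proof.* Put $\gamma=\sigma/(\sigma+\varsigma)$, $U=\gamma I+(1-\gamma)S$ and $V=J^B_\mu(I-\mu A)$. We have

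$$\|Ux-Uy\|^2\le\|x-y\|^2-(1-\gamma)(\gamma-\kappa)\|(I-S)x-(I-S)y\|^2,$$

so $U$ is nonexpansive, and $F(U)=F(S)$. Since $\mu<2\alpha$, the map $V$ is nonexpansive, and $F(V)=(A+B)^{-1}0$. The bracket in (3.2) is $Tu_n$, where $T=(1-\delta)U+\delta V$ is a nonexpansive self-map of $C$.

If $Tx=x$ and $p\in\Omega$, then

$$\|x-p\|^2\le\|x-p\|^2-\delta(1-\delta)\|Ux-Vx\|^2.$$

Hence $Ux=Vx=x$, and so $F(T)=\Omega$.

The map $f(x)=R(L^{-2}x)$ is a $1/L$-contraction of $C$. By Lemma 2.2, $u_n\to q$, where

$$q=P_\Omega R(L^{-2}q).$$

Now $P_\Omega R$ is an $L$-Lipschitz retraction onto $\Omega$, and the last equation is (2.2) for this retraction with $a=0$. The estimate follows from (2.3). □

**Corollary 3.3.** *Let $S:C\to C$ be a $\kappa$-strict pseudo-contraction with $F(S)\ne\emptyset$, let $\gamma\in(\kappa,1)$, and let $\{\xi_n\}$ satisfy* (ii). *For every $u_0\in C$, the iteration*

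$$u_{n+1}=\xi_nR(L^{-2}u_n)+(1-\xi_n)\big(\gamma u_n+(1-\gamma)Su_n\big)$$

*converges strongly to a fixed point of $S$ of norm at most $L\operatorname{dist}(0,F(S))$.*

*Proof.* Take $A=B=0$, $\varsigma=1-\gamma$ and $\sigma=\gamma-\delta$, with $\delta>0$ small. □

## 4. Algorithm and Complexity

We now go below the factor $L$ in $H=\mathbb R^d$. Put

$$h=d^{-1/2},\qquad N=\lfloor\exp(hd)\rfloor .$$

The next algorithm turns a selector into a slightly better one. It perturbs the shrinking step $(1-\xi_n)y_n$ of (1.3) in $N$ random ways and keeps the trial that needs the shortest return to $C$. Selection among Gaussian trials is familiar from evolution strategies [1]. Here the trials are ranked by the length of the return, and the objective plays no part in the ranking.

We describe the algorithm for the input $a=0$. Other inputs are handled by translation.

**Algorithm 4.1.** *Let $Q$ be a selector and let $r>1$. Put*

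$$\nu=\sqrt{2h/(r^2-1)},\qquad y_0=Q0,\qquad s=h^2\|y_0\|.$$

*If $y_0=0$, return $0$. Otherwise, for $n=0,\dots,d^3-1$, perform these steps.*

1. *Draw independent Gaussian vectors $g_1,\dots,g_N$ in $y_n^\perp$, with mean zero and covariance $(\nu^2/d)I$.*
2. *With $\xi_n=s/\|y_n\|$, put $a_i=(1-\xi_n)y_n+sg_i$. Let $b_i$ be the point of the segment $[y_n,Qa_i]$ nearest to $a_i$.*
3. *Put $y_{n+1}=b_j$, where $j$ is the first index minimizing $\|a_i-b_i\|$.*

*Return the first point of least norm among $y_0,\dots,y_{d^3}$.*

All iterates lie in $C$. If $y_0\ne0$, then $0\notin C$, so the steps are well defined. The algorithm makes at most $1+d^3N$ calls of $Q$.

**Theorem 4.2.** *Let $\lambda>1$. There are $c>0$ and $d_0$, depending only on $\lambda$ and $L$, with the following property. Let $d\ge d_0$ and $\lambda^2\le\Lambda\le L+1$, and let $Q$ be a $\Lambda$-selector for a nonempty closed convex set $C\subset\mathbb R^d$. Then Algorithm 4.1 with*

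$$r=\Lambda\exp(-h+ch^{3/2})$$

*is a $\Lambda'$-selector for $C$, where $\Lambda'=\Lambda\exp\big(-h+(c+1)h^{3/2}\big)$.*

*Proof.* We choose $c$ below, and then take $d_0$ so large that $\lambda\le r\le\Lambda$. Constants in $O(\cdot)$ depend only on $\lambda$ and $L$. In particular, they do not depend on $c$.

If $0\in C$, the output is $0$. Otherwise we may rescale so that $p=P_C0$ has norm one. Then

$$1\le\|y_0\|\le L+1,\qquad h^2\le s\le(L+1)h^2. \tag{4.1}$$

We shall show that the iterate moves toward $p$ on average as long as its norm exceeds $r$.

**Step 1. Local coordinates.** Condition on the history up to an iterate $y=y_n$ with $\|y\|>r$. All expectations in Steps 1–3 are conditional on this history. Put

$$K=\frac{C-y}{s},\qquad e=-\frac{y}{\|y\|},\qquad v=\frac{p-y}{\|p-y\|},\qquad M=\frac{\|p-y\|}{s}.$$

The convex set $K$ contains $0$ and $Mv$. Since $\|p-y\|\ge\lambda-1$, we have $1/M=O(h^2)$.

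Let $\theta=\arcsin(1/r)$, and let $\phi$ be the angle between $e$ and $v$. This angle is acute because $\langle e,p-y\rangle\ge\|y\|-1>0$. Moreover, $\|y\|\sin\phi$ is the distance from $0$ to the line through $y$ and $p$, and so it is at most one. Thus

$$v=\cos\phi\;e+\sin\phi\;\omega,\qquad0\le\phi\le\theta,$$

for some unit vector $\omega\perp e$. Note that $\nu=\sqrt{2h}\tan\theta=O(h^{1/2})$, and define

$$\eta=\nu\sqrt{2h}=O(h),\qquad t=\cos\theta+\eta\sin\theta=(1+\nu^2)\cos\theta .$$

For large $d$ we have $0<t<1<M$.

Write $x_i=(a_i-y)/s=e+g_i$ and $z_i=(b_i-y)/s\in K$. The point $z_i$ is the projection of $x_i$ onto a segment containing $0$. Therefore

$$\|x_i-z_i\|^2+\|z_i\|^2\le\|x_i\|^2=1+\|g_i\|^2. \tag{4.2}$$

Let $j$ be the index chosen by the algorithm, and put

$$z=z_j,\qquad D=\mathbb E\|x_j-z\|^2,\qquad\zeta=(\mathbb E\|z\|^2)^{1/2}.$$

**Step 2. Comparison with the best aligned trial.** Let $k$ be the index maximizing $\langle g_i,\omega\rangle$. The algorithm does not know this index. By Lemma 2.3(i), the laws of $g_j$ and $g_k$ are both within $W_2$-distance $\eta$ of the law of $g_1$. Hence

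$$\mathbb E\|g_j\|^2\le(\nu+\eta)^2,\qquad\mathbb E\|g_k\|^2\le(\nu+\eta)^2 .$$

Together with (4.2), this gives

$$D+\zeta^2\le1+\nu^2+O(h^{3/2}). \tag{4.3}$$

The laws of $g_j$ and $g_k$ are within distance $2\eta$ of each other. After enlarging the probability space, we can therefore find $\tilde g$ with the law of $g_k$ such that

$$\mathbb E\|\tilde g-g_j\|^2\le4\eta^2.$$

Put $\tilde x=e+\tilde g$. Since $\tilde g-g_j\perp e$, the Cauchy–Schwarz inequality yields

$$\mathbb E\|\tilde x-z\|^2-D=\mathbb E\langle\tilde g-g_j,\ \tilde g+g_j-2z\rangle\le4\eta\zeta+O(h^{3/2}). \tag{4.4}$$

By Lemma 2.3(ii),

$$\mathbb E\langle\tilde g,\omega\rangle=\frac{\nu}{\sqrt d}\big(\sqrt{2hd}+O(1)\big)=\eta+O(h^{3/2}).$$

The function $\phi\mapsto\cos\phi+\eta\sin\phi$ is concave on $[0,\theta]$, with endpoint values $1$ and $t<1$. Consequently,

$$\mathbb E\langle\tilde x,v\rangle\ge t-O(h^{3/2}). \tag{4.5}$$

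The index $k$ depends only on the trial points, so the selector inequality applies to the $k$th call. By the choice of $j$,

$$D\le\mathbb E\|x_k-z_k\|^2\le\Lambda^2\,\mathbb E\operatorname{dist}(x_k,K)^2=\Lambda^2\,\mathbb E\operatorname{dist}(\tilde x,K)^2. \tag{4.6}$$

**Step 3. The mean displacement.** By convexity, $(1-t/M)z+tv\in K$. We use this point in (4.6). Since $1/M=O(h^2)$ and the second moments of $\tilde x$ and $z$ are $O(1)$, estimates (4.4) and (4.5) give

$$
\begin{aligned}
\Lambda^{-2}D&\le\mathbb E\|\tilde x-z-tv\|^2+O(h^2)\\
&=\mathbb E\|\tilde x-z\|^2-2t\,\mathbb E\langle\tilde x,v\rangle+2t\,\mathbb E\langle z,v\rangle+t^2+O(h^2)\\
&\le D+4\eta\zeta-t^2+2t\,\mathbb E\langle z,v\rangle+O(h^{3/2}).
\end{aligned}
$$

Put $\beta=1-\Lambda^{-2}\ge1-\lambda^{-4}>0$. By (4.3),

$$2t\,\mathbb E\langle z,v\rangle\ge t^2-\beta(1+\nu^2)+(\beta\zeta^2-4\eta\zeta)-O(h^{3/2}).$$

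Here $\beta\zeta^2-4\eta\zeta\ge-4\eta^2/\beta=-O(h^2)$. Also $(1+\nu^2)\cos^2\theta=1-(1-2h)r^{-2}$, so

$$t^2-\beta(1+\nu^2)=\frac{1+\nu^2}{r^2}\Big(\frac{r^2}{\Lambda^2}-1+2h\Big)\ge\frac{2c\,h^{3/2}}{(L+1)^2}.$$

The last inequality uses the definition of $r$ and $\exp x\ge1+x$. Thus, for some $c_1=c_1(\lambda,L)$,

$$2t\,\mathbb E\langle z,v\rangle\ge\big(2c(L+1)^{-2}-c_1\big)h^{3/2}.$$

Choose $c$ so that the coefficient on the right is at least $2$. For large $d$ we obtain

$$\mathbb E\langle z,v\rangle\ge h^{3/2},\qquad\zeta^2\le2. \tag{4.7}$$

**Step 4. Conclusion.** We have $y_{n+1}=y_n+sz$. On the event $\|y_n\|>r$, estimates (4.1) and (4.7) give, for large $d$,

$$
\begin{aligned}
\mathbb E\big[\|y_{n+1}-p\|^2\mid\text{history}\big]
&\le\|y_n-p\|^2-2(\lambda-1)h^{7/2}+2(L+1)^2h^4\\
&\le\|y_n-p\|^2-h^4 .
\end{aligned}
$$

Let $\mathcal B$ be the event that all iterates have norm greater than $r$. Stop the process at the first iterate of norm at most $r$, and sum the last inequality over $n<d^3$. Since $\|y_0-p\|\le\|y_0\|$, we get

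$$d^3h^4\,\mathbb P(\mathcal B)\le\mathbb E\|y_0-p\|^2\le(L+1)^2 .$$

As $d^3=h^{-6}$, this says $\mathbb P(\mathcal B)\le(L+1)^2h^2$.

The output $\bar y$ lies in $C$ and always satisfies $\|\bar y\|\le\|y_0\|\le L+1$. Hence, for large $d$,

$$\mathbb E\|\bar y\|^2\le r^2+(L+1)^4h^2\le r^2\exp(2h^{3/2})=(\Lambda')^2.\qquad\square$$

**Theorem 4.3.** *Let $L>1$.*

(i) *If $\rho>L$, then in every Hilbert space a deterministic method achieves (2.1) with $\max\{1,\lceil\log_L(L/(\rho-L))\rceil\}$ calls.*

(ii) *If $1<\rho\le L$, there are $c'$ and $d_1$, depending only on $L$ and $\rho$, such that*

$$\Big(\frac L\rho\Big)^{d-2}\le\ \mathcal N_d(L,\rho)\ \le\Big(\frac L\rho\Big)^{d}\exp(c'd^{3/4})\qquad(d\ge d_1). \tag{4.8}$$

*The lower bound holds for all $d\ge3$.*

(iii) *If $1<\rho<L$ and $\dim H=\infty$, no method with a bounded number of calls achieves (2.1) with probability at least $1/2$ on every instance.*

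*In particular, $\lim_{d\to\infty}\mathcal N_d(L,\rho)^{1/d}=\max\{1,L/\rho\}$ for every $\rho>1$.*

*Proof.* Part (i) is (2.4) with $a=0$.

**Upper bound.** Let $d$ be large. By (2.4), $\lceil\log_Ld\rceil$ calls of $R$ provide a deterministic $\Lambda_0$-selector with $\Lambda_0=L(1+1/d)\le L+1$.

Apply Theorem 4.2 repeatedly with $\lambda=\rho^{1/4}$, each time to the selector just constructed. Stop when the factor is at most $\rho\exp(-h)$. Until then the factor lies in $[\lambda^2,L+1]$, so the theorem applies. The number $m$ of rounds satisfies

$$m\le1+\frac{\log(\Lambda_0/\rho)+h}{h-(c+1)h^{3/2}}=\sqrt d\,\log\frac L\rho+O(d^{1/4}).$$

Each round multiplies the number of calls by at most $2d^3\exp(\sqrt d)$.

By Markov's inequality, one run of the final selector at $0$ violates (2.1) with probability at most $\exp(-2h)$. Run it $d$ times independently and keep the shortest output. The failure probability is then at most $\exp(-2\sqrt d)<1/2$. The logarithm of the total number of calls is at most

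$$m\big(\sqrt d+O(\log d)\big)+O(\log d)\le d\log\frac L\rho+O(d^{3/4}).$$

**Lower bound.** At least one call is always needed, since $C$ may be any singleton. This settles $\rho=L$, so let $\rho<L$. We average over a family of instances that usually give the same answer, a standard device in oracle complexity [10].

Let $3\le d\le\dim H$. Fix a unit vector $e$, a subspace $E\perp e$ of dimension $d-1$, and an acute angle $\phi$ with $1/L<\sin\phi<1/\rho$. For a unit vector $\omega\in E$, put

$$v=\cos\phi\;e+\sin\phi\;\omega,\qquad C_\omega=-e+[0,\infty)v .$$

Then $\operatorname{dist}(0,C_\omega)=\sin\phi$. Writing $w=x+e$, define

$$R_\omega x=-e+\Big(\langle w,v\rangle-\sqrt{L^2-1}\,\|w-\langle w,v\rangle v\|\Big)_+v. \tag{4.9}$$

This is a retraction onto $C_\omega$. It is $L$-Lipschitz by the Cauchy–Schwarz inequality, applied to the components parallel and orthogonal to $v$. Moreover, $R_\omega x=-e$ unless

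$$\langle w,v\rangle>\sqrt{1-L^{-2}}\,\|w\|. \tag{4.10}$$

Fix $x$, and write the component of $w$ in $E$ as a nonnegative multiple of a unit vector $\omega'\in E$. Then

$$\langle w,v\rangle\le\|w\|\sqrt{\cos^2\phi+\sin^2\phi\,\langle\omega,\omega'\rangle_+^2}.$$

So (4.10) forces $\langle\omega,\omega'\rangle>\sqrt{1-\ell^2}$, where $\ell=1/(L\sin\phi)<1$. If $\omega$ is uniform on the unit sphere of $E$, the probability of this cap is

$$\frac{\int_0^\ell\tau^{d-3}(1-\tau^2)^{-1/2}\,d\tau}{2\int_0^1\tau^{d-3}(1-\tau^2)^{-1/2}\,d\tau}\le\frac{\ell^{d-2}}2,$$

as the substitution $\tau=\ell\tau'$ in the numerator shows.

Take a method with $n$ calls and fix its seed. Run it with every answer equal to $-e$. The resulting queries and the output $y$ do not depend on $\omega$. Outside an event of probability at most $n\ell^{d-2}/2$, the run on $R_\omega$ is identical to this one.

If $y=-e$, then $\|y\|=1>\rho\sin\phi$, and (2.1) fails. If $y\ne-e$, then $y\in C_\omega$ for at most one $\omega$. Hence the success probability, averaged over $\omega$ and the seed, is at most $n\ell^{d-2}/2$.

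Success with probability at least $1/2$ on every instance therefore requires $n\ge(L\sin\phi)^{d-2}$. Letting $\sin\phi\uparrow1/\rho$ proves the lower bound in (4.8). If $\dim H=\infty$, then $d$ is arbitrary, and (iii) follows. □

**Corollary 4.4.** *Let $1<\rho\le L$. The bounds (4.8) also hold if $L$-Lipschitz retractions are replaced by Borel maps $Q:\mathbb R^d\to C$ with $\|Qa-a\|\le L\operatorname{dist}(a,C)$ for all $a$.*

*Proof.* Such a map is an $L$-selector, which gives the upper bound. For the lower bound, let $Q_\omega x=P_{C_\omega}x$ when (4.10) holds, and $Q_\omega x=-e$ otherwise. In the second case $\|x+e\|\le L\operatorname{dist}(x,C_\omega)$. So $Q_\omega$ is admissible, and the same argument applies. □

**Corollary 4.5.** *Consider all data $C,S,A,B,R$ of Section 3 in $\mathbb R^d$ that satisfy (3.1). Allow free evaluations of $J_\mu^B$, and free evaluations of $S$, $A$ and $P_\Omega$ at points of $C$. (For $x\in C$, the point $P_\Omega x$ is a limit of (1.1) that does not involve $R$.) Let $\rho>1$. Then the least worst-case number of calls of $R$ needed to find, with probability at least $1/2$, a point $y\in\Omega$ with $\|y\|\le\rho\operatorname{dist}(0,\Omega)$ equals $\mathcal N_d(L,\rho)$.*

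*Proof.* One call of $R$ evaluates the $L$-Lipschitz retraction $P_\Omega R$ onto $\Omega$. Conversely, if $S=I$ and $A=B=0$, then $\Omega=C$ and the free evaluations give no information. □

**Remark 4.6.** In a nonseparable space, no deterministic method improves the factor $L$ of Theorem 3.2, even with an infinite sequence of calls followed by a passage to the limit. Take $S=I$ and $A=B=0$, and answer $-e$ to every call. Choose a unit vector $\omega$ orthogonal to $e$, to all queries and to the output, and put $\sin\phi=1/L$. Then (4.10) fails at every query, so the answers are those of (4.9). The only point of $C_\omega$ orthogonal to $\omega$ is $-e$, whose norm is $L\operatorname{dist}(0,C_\omega)$.

**Remark 4.7.** The bounds (4.8) are worst-case bounds over all closed convex sets, and the hard sets are half-lines. If $C$ lies between two known balls, then $R$ provides a membership test, and methods polynomial in $d$ and in the logarithm of the ratio of the radii apply [5]. The upper bound in (4.8) uses randomization. We do not know whether a deterministic method attains the base $L/\rho$.

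## References

[1] H.-G. Beyer, *The Theory of Evolution Strategies*, Springer, Berlin, 2001.

[2] M. Bravo, R. Cominetti, J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996 (2026).

[3] H. Cramér, *Mathematical Methods of Statistics*, Princeton University Press, Princeton, 1946.

[4] J. Diakonikolas, *Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion*, arXiv:2506.17698 (2025).

[5] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[6] S. He, W. Zhu, *A modified Mann iteration by boundary point method for finding minimum-norm fixed point of nonexpansive mappings*, Abstr. Appl. Anal., **2013** (2013).

[7] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, **5** (1989), 379–416.

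[8] T. Kato, *Estimation of iterated matrices, with application to the von Neumann condition*, Numer. Math., **2** (1960), 22–29.

[9] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[10] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] A. Stern, *Banach space projections and Petrov–Galerkin estimates*, Numer. Math., **130** (2015), 125–133.

[12] S. Takahashi, W. Takahashi, M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl., **147** (2010), 27–41.

[13] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal., **6** (1996), 587–600.

[14] H. K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl., **298** (2004), 279–291.

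[15] J. Xu, L. Zikatanov, *Some observations on Babuška and Brezzi theories*, Numer. Math., **94** (2003), 195–202.

[16] Y. Yao, H. K. Xu, *Iterative methods for finding minimum-norm fixed points of nonexpansive mappings with applications*, Optimization, **60** (2011), 645–658.

[17] X. Zhu, Z. Yao, A. Hamdi, *An algorithm approach to maximal monotone operators and pseudo-contractions*, J. Nonlinear Sci. Appl., **9** (2016), 2136–2148.
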